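# Learning a common prior under unawareness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether individuals who learn from a public record come to play Bayesian games as if the true distribution were their common prior. States are countable, so new ones may keep appearing, and every type must choose approximately optimally. Dirichlet learners recover the equilibria of all games exactly when the environment has no *ladder*, an ordered set of types each of whom thinks it likely enough that someone ranks above her. Arbitrarily near any environment with a ladder, every learning rule that delivers complete, monotone preferences loses a strict equilibrium of some game forever. Incomplete preferences escape this limit. With i.i.d. data, the imprecise Dirichlet process with the unanimity rule recovers the equilibria of every game in every environment if and only if its learning parameter grows faster than $\log t$ and more slowly than $t$. No rule does so for all conditionally exchangeable data.

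## 1 Introduction

Most models of incomplete information begin with a common prior. The usual defense is that people with a long shared experience will have learned the same probabilities (see Morris [1995]). But a prior enters a model in order to predict behavior. Does shared experience also deliver the predictions?

Grant, Meneghel, and Tourky [2018] give the defense an unusually general form. Their individuals start out unaware of most of what can happen and discover new states as they go. In Section 5 of that paper, experts with Dirichlet priors watch a public record, and their opinions merge even if their initial guesses are mutually singular and the data are not stationary. The authors suggest reading the common prior as the limit of this process. They also argue that unfamiliar events should be treated as ambiguous, and they connect this ambiguity to the unanimity rule of Bewley [2002].

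This paper shows that the first proposal needs the second. We let the individuals play a Bayesian game after each history, and we ask whether the approximate equilibria converge to the equilibria under the true prior. States are countable, each player has finitely many moves, and payoffs are bounded. The difficulty comes from types that have rarely or never been observed. They have little probability, but their choices affect the types who consider them likely, and so on down to the most familiar ones.

The findings are these.

1. *Dirichlet learners.* With conditionally exchangeable data, they recover the equilibria of all games exactly when the limiting environment has no ladder (Theorem 3.3).

2. *Complete preferences.* Near every environment with a ladder, every rule that produces complete, monotone preferences fails in some game (Theorem 4.1). This is the main result. It covers all Bayesian rules, as well as maxmin and other complete responses to ambiguity.

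3. *Foreseen games.* With i.i.d. data, a single learned prior suffices for any countable list of games known in advance (Proposition 4.3). The impossibility thus needs both new states and unforeseen games.

4. *The unanimity rule.* With i.i.d. data, the imprecise Dirichlet process works in all environments and games exactly when its parameter satisfies $\log t\ll\alpha_t\ll t$ (Theorem 5.1). With $K$ states, order $K^2$ observations give it a fixed accuracy, whereas complete rules may need order $2^K$ (Proposition 5.2).

5. *Stationarity.* No rule works for all conditionally exchangeable processes (Theorem 6.1).

Three literatures are close. The first studies merging of opinions, following Blackwell and Dubins [1962] and Kalai and Lehrer [1993]. Dekel, Fudenberg, and Levine [2004] examine steady states of learning in Bayesian games. Liang [2019] studies players who estimate a payoff parameter from common data by different methods. Here the object to be learned is the whole distribution of private information.

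The second concerns the continuity of behavior in beliefs. Rubinstein [1989] discovered the contagion that drives our negative results, and Weinstein and Yildiz [2007] showed how general it is. Monderer and Samet [1989] and Kajii and Morris [1998] identify the perturbations that preserve interim equilibria; see Bergemann, Morris, and Veiel [2024] for a recent treatment. Chen, Di Tillio, Faingold, and Xiong [2010] show that finite types are nowhere dense when approximation must be uniform over games. These papers assume expected utility and ask which beliefs are close. We ask whether any method of inference can get close enough, and Theorem 4.1 uses no representation of preferences. The positive part of Theorem 3.3 adapts the construction of Monderer and Samet, and ladders are defined through rank beliefs in the spirit of Morris, Shin, and Yildiz [2016].

The third is the theory of imprecise Dirichlet models, which starts with Walley [1996]. There the learning parameter is a constant chosen by judgment. Theorem 5.1 shows that no constant is adequate for strategic purposes and determines the growth required.

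Section 2 sets up the problem, and Section 3 treats Dirichlet learners. Section 4 turns to complete preferences in general, and Section 5 to the unanimity rule. Section 6 takes up stationarity. Proofs are in the Appendix.

## 2 The learning problem

### 2.1 Environments and observations

There are $n\geqslant 2$ individuals and a countable set $S$ of states. Individual $i$ has a partition of $S$, whose cells are her *types*. Types of different individuals are regarded as distinct, so there are $n$ types at each state. In the language of Grant et al. [2018], a state lists the consequences of all actions, and a type lists those that the individual sees before she moves. As in their Section 5, the set of actions is fixed and consequences are discovered over time. Unlike them, we take consequences to be countable.

An *environment* is a probability $\mu\in\Delta(S)$. A type $x$ is *possible* if $\mu(x)>0$, and then $\mu_x=\mu(\cdot\mid x)$.

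At date $t$, everyone has observed the states $X_1,\dots,X_t$. Let $N_t(E)$ count the observations in $E\subseteq S$. The process is *conditionally exchangeable* if, for every $t\geqslant0$, the variables $X_{t+1},X_{t+2},\dots$ have the same law given $X_1,\dots,X_t$. There is then a random environment $\mu$, the *limit* of the process, such that almost surely $N_t(s)/t\to\mu(s)$ for all $s$ [Berti, Pratelli, and Rigo, 2004, Lemma 2.1 and Theorem 2.2]. For i.i.d. data, the limit is their common law.

### 2.2 Games

A *game* gives each individual a finite set of moves and a bounded payoff that depends on all moves and on the state. A *profile* $\sigma$ assigns a mixed move $\sigma_x$ to each type. Profiles form a compact metrizable space under pointwise convergence.

For a type $x$ and a move $m$, let $u_x(m,\sigma)$ be the function on $x$ that gives her expected payoff in each state when the others follow $\sigma$. A profile is an *equilibrium under $\mu$* if each possible type uses only moves that maximize $\mathbb E_{\mu_x}u_x(m,\sigma)$. It is *strict* if it is pure and the losses of possible types from deviating are bounded away from zero.

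### 2.3 Learning rules

An *act* for type $x$ is a bounded function on $x$. A *preference* is a transitive relation $\succsim$ on acts that is monotone in the following sense: $f\geqslant g$ implies $f\succsim g$, and $f\succsim f+\varepsilon$ never holds for $\varepsilon>0$.

**Definition 2.1.** A *learning rule* assigns a preference to each type after each finite history. It is *complete* if all these preferences are complete. For $\varepsilon>0$, a profile $\sigma$ is an *$\varepsilon$-equilibrium* after a history if no type $x$ gives positive probability to a move $m$ such that
$$u_x(m',\sigma)\succsim u_x(m,\sigma)+\varepsilon\quad\text{for some move }m'.$$

Under expected utility this is interim $\varepsilon$-equilibrium. Every type is held to the same standard, so an individual may not choose badly merely because her situation is rare. If errors are instead averaged ex ante, convergence of priors in total variation is enough; compare Engl [1995].

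**Definition 2.2.** Along a sample path, a rule *reproduces a game under $\mu$* if both of the following hold.

- **(R1)** *No spurious equilibria.* If $t_k\to\infty$, $\varepsilon_k\to0$, and $\varepsilon_k$-equilibria at the dates $t_k$ converge to $\sigma$, then $\sigma$ is an equilibrium under $\mu$.
- **(R2)** *No lost equilibria.* For each equilibrium $\sigma$ under $\mu$, there are $\varepsilon_t\to0$ and $\varepsilon_t$-equilibria at the dates $t$ that converge to $\sigma$ at every possible type.

The rule *learns $\mu$* if, for each game, it reproduces that game under $\mu$ almost surely when the data are i.i.d. with law $\mu$.

Two rules come from Grant et al. [2018]. Under the *Dirichlet rule*, there is a parameter $\alpha>0$, and individual $i$ has a base measure $\pi^i\in\Delta(S)$. Her type $x$ maximizes expected utility under
$$\frac{\alpha\pi^i+N_t}{\alpha+t}$$
conditioned on $x$. If $x$ is null, she holds an arbitrary belief on $x$.

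The *imprecise Dirichlet rule* lets the base measure range over all of $\Delta(S)$. We allow its parameter $\alpha_t>0$ to depend on the date. Conditioning on $x$ gives
$$\Pi_t(x)=\left\{\frac{N_t(\,\cdot\cap x)+\alpha_t\nu}{N_t(x)+\alpha_t}:\nu\in\Delta(x)\right\}.$$
Acts are ranked by unanimity: $f\succsim g$ if $\mathbb E_pf\geqslant \mathbb E_pg$ for every $p\in\Pi_t(x)$.

## 3 Merging of behavior

Under the Dirichlet rule, all opinions converge to $\mu$ in total variation. Behavior need not converge at all.

**Example 3.1.** Let $S=\{1,2,\dots\}$, and let the data be i.i.d. with $\mu(k)=2^{-k}$. The types are $x_0=\{1\}$ and $x_k=\{k,k+1\}$ for $k\geqslant1$, and they belong alternately to two individuals. The moves are $0$ and $1$. Type $x_k$ earns $1$ if the state is $k+1$ and she matches the move of $x_{k+1}$. She earns a further $1/10$ if her move has the parity of $k$.

Both constant profiles are strict equilibria under $\mu$. Learners, however, may end up imitating the last type they have observed, who follows her own taste. Almost surely, there are infinitely many dates at which $x_0$ must play $0$ in every $\frac1{100}$-equilibrium, and infinitely many at which she must play $1$.

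The next definition isolates the cause.

**Definition 3.2.** A *ladder* for $\mu$ is a nonempty, totally ordered set $J$ of possible types such that, for some $c>0$ and all $x\in J$,
$$\mu_x\{s:\text{some type at }s\text{ lies in }J\text{ above }x\}\geqslant c .$$

A ladder has no top, so finite environments have none. For a more substantial illustration, let a fundamental have positive probabilities $g(k)$ on the integers. Each individual observes it with an independent error, uniform on $\{-1,0,1\}$. If $g(k+1)/g(k)$ is bounded away from zero for large $k$, the types with large signals form a ladder. If $g(k\pm1)/g(k)\to0$ as $k\to\pm\infty$, there is none. Indeed, types with signals in $[-k,k]$ are then nearly sure that all signals lie there, and Lemma A.3 applies.

**Theorem 3.3.** *Let the data be conditionally exchangeable with limit $\mu$, and let the individuals follow the Dirichlet rule with any base measures. Almost surely:*

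1. *(R1) holds for every game.*
2. *If $\mu$ has no ladder, (R2) holds for every game.*
3. *If $\mu$ has a ladder, (R2) fails for a strict equilibrium of some game with two moves per player.*

## 4 Complete preferences

### 4.1 Unforeseen games

The failure in Theorem 3.3 might be blamed on the Dirichlet prior, or on expected utility. It is due to neither. Of course, a rule that always guesses $\mu$ learns $\mu$, so the right test is whether a rule can learn all environments near $\mu$. We use a demanding notion of nearness. Say that $\nu$ is *$\delta$-close* to $\mu$ if $|\nu(s)-\mu(s)|\leqslant\delta\mu(s)$ for every $s$.

**Theorem 4.1.** *Let $\mu$ have a ladder $J$, and let $\delta\in(0,1)$. There are $\varepsilon>0$, distinct environments $\mu^\xi$, and games $u^\xi$, indexed by $\xi\in\{-1,1\}^{\mathbb N}$, with the following properties.*

1. *Each $\mu^\xi$ is $\delta$-close to $\mu$.*
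2. *Each $u^\xi$ has three moves per player, one of them called "stay," and it is a strict equilibrium under $\mu^\xi$ for everyone to stay.*
3. *For every complete learning rule and all but countably many $\xi$, no type in $J$ stays with positive probability in any $\varepsilon$-equilibrium of $u^\xi$, after any history.*

The proof places infinitely many finite barriers across the ladder. A type on the $m$th barrier must compare two acts, and $\xi_m$ determines which is truly better. Staying commits her to the better one, and it is worthwhile only if types above her stay too. Completeness forces any two equilibria in which a type stays to share an infinite chain of staying types. This chain crosses all sufficiently remote barriers, and at each of them the two games must agree. One history can therefore serve only countably many $\xi$.

In this local sense, no complete rule improves on the Dirichlet rule.

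**Corollary 4.2.** *For any environment $\mu$, the following are equivalent.*

1. *$\mu$ has no ladder.*
2. *The Dirichlet rule learns $\mu$.*
3. *For some $\delta\in(0,1)$, some complete rule learns every environment $\delta$-close to $\mu$.*

### 4.2 Foreseen games

Theorem 4.1 uses uncountably many games. This cannot be avoided.

**Proposition 4.3.** *Fix the states, the partitions, and a countable list of games. There is an expected utility rule, with a prior common to all individuals after each history, that almost surely reproduces every listed game under $\mu$ whenever the data are i.i.d. with law $\mu$.*

Among the priors that fit the data, this rule picks one that keeps the equilibria of the listed games available, in a fixed order of priority. Its beliefs are thus tailored to the decisions ahead. Individuals who are unaware of the interactions that await them cannot do this.

## 5 The unanimity rule

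### 5.1 How much ambiguity is needed

By Theorem 4.1, a rule that learns all environments must leave some acts unranked. Perceiving ambiguity and resolving it by the maxmin criterion of Gilboa and Schmeidler [1989] is not enough. Too much indecision, on the other hand, violates (R1). For the imprecise Dirichlet rule the admissible range can be found exactly.

**Theorem 5.1.** *The imprecise Dirichlet rule with deterministic parameters $(\alpha_t)$ learns every environment, for all countable state spaces and all partitions, if and only if*
$$\frac{\alpha_t}{\log t}\to\infty\qquad\text{and}\qquad\frac{\alpha_t}{t}\to0 .$$

The second condition makes ambiguity vanish at every possible type. The first protects types whose few observations happen to be misleading. There can be polynomially many types at risk, and a single confident mistake can unravel the equilibrium. In particular, the constant parameter used by Grant et al. [2018] fails in some environments, while $\alpha_t=\sqrt t$ succeeds in all of them.

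### 5.2 Finite state spaces

With finitely many states, the Dirichlet rule eventually succeeds. The gap between complete and incomplete preferences then appears in the number of observations.

**Proposition 5.2.** *Let $|S|=K\geqslant3$, let payoffs lie in $[0,1]$, and let the data be i.i.d. from an environment with full support.*

1. *Fix $\varepsilon\in(0,1)$ and use the imprecise Dirichlet rule with $\alpha=\log(8nK2^K)/(2\varepsilon^2)$. At any date $t\geqslant16nK\alpha/\varepsilon$, with probability at least $3/4$, the following holds for all games. Every true equilibrium is an $\varepsilon$-equilibrium, and in every $\varepsilon$-equilibrium each individual's true ex ante gain from deviating is at most $3\varepsilon$.*

2. *There are partitions for two individuals and two environments, each with a game in which staying is a strict equilibrium, with the following property. For every complete rule and every $t<2^{K-2}$, in one of the two cases there is a chance greater than $1/4$ that a type of probability $1/2$ stays in no $\frac1{30}$-equilibrium at date $t$.*

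## 6 The role of stationarity

Grant et al. [2018] stress that opinions merge without stationarity. Theorem 3.3 extends this to behavior in environments without ladders. In general, no such extension exists.

**Theorem 6.1.** *There are a countable state space and partitions for two individuals with the following property. For every learning rule, complete or not, there are a conditionally exchangeable process and a game that the rule fails, with positive probability, to reproduce under the limit of the process.*

A learner must eventually commit herself about any type whose experience has long been stable. Conditional exchangeability allows that experience to change just after she does.

Learning can therefore justify the full set of common prior predictions in several ways. It does so for Dirichlet learners when ladders can be excluded. With i.i.d. data it does so for suitable Bayesians when the games are foreseen. If neither restriction is acceptable, the individuals must be willing to remain undecided about what they have rarely seen.

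## Appendix

## A Proofs of Section 3

**Lemma A.1.** *Suppose that each possible type $x$ ranks acts by unanimity over a set of beliefs, possibly a singleton, and that these sets converge to $\{\mu_x\}$ in total variation. Then (R1) holds for every game.*

*Proof.* Let $\sigma^k\to\sigma$ be as in (R1). Suppose that $\sigma_x(m)>0$ and that $m'$ beats $m$ by $\gamma>0$ against $\sigma$ under $\mu_x$. By dominated convergence, for large $k$ it beats $m$ by $\gamma/2$ against $\sigma^k$ under every belief in the set. This is impossible once $\sigma_x^k(m)>0$ and $\varepsilon_k<\gamma/2$. $\square$

**Lemma A.2.** *Fix the mixed moves of some types, and give every other type a belief on her cell. The fixed moves extend to a profile in which all the other types best respond.*

*Proof.* Expected payoffs are continuous in the profile, by dominated convergence. Apply the Kakutani–Fan–Glicksberg theorem on the product of the remaining simplices. $\square$

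Call a finite set $G$ of possible types *$\varepsilon$-closed* if each $x\in G$ assigns $\mu_x$-probability at most $\varepsilon$ to the states at which some type lies outside $G$.

**Lemma A.3.** *The environment has no ladder if and only if, for each $\varepsilon>0$, every finite set of possible types lies in an $\varepsilon$-closed set.*

*Proof.* If $\varepsilon<c$, an $\varepsilon$-closed set cannot meet a ladder with constant $c$, as one sees from the highest type in the intersection.

Conversely, finite unions of $\varepsilon$-closed sets are $\varepsilon$-closed. So suppose that some possible type $z$ lies in no $\varepsilon$-closed set. Let finite sets $F_m\ni z$ increase to the set of possible types. From $F_m$, repeatedly delete a type that assigns probability greater than $\varepsilon$ to states with a type outside the set still remaining. The final remainder is $\varepsilon$-closed, so $z$ is deleted. Let $J_m$ be the set of deleted types, with earlier deletions ranked higher.

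Along a subsequence, the membership of each type in $J_m$ and the ranking of each pair are eventually constant. This defines a totally ordered set $J\ni z$. For $x\in J$ and large $m$,
$$\mu_x\{s:\text{some type at }s\text{ is outside }F_m\text{ or above }x\text{ in }J_m\}>\varepsilon .$$
By dominated convergence, $J$ is a ladder with constant $\varepsilon$. $\square$

*Proof of Theorem 3.3.* Fix a path along which $N_t/t\to\mu$ pointwise, and hence in total variation. The beliefs of each possible type converge to $\mu_x$, so Lemma A.1 gives part 1.

For part 2, let $B>0$ bound the absolute payoffs, and let $\sigma$ be an equilibrium under $\mu$. Given $\varepsilon>0$ and finitely many possible types, Lemma A.3 provides an $\varepsilon$-closed set $G$ containing them. Fix play on $G$ at $\sigma$, and extend it by Lemma A.2 using the beliefs at date $t$. For $x\in G$, the expected payoff of each move differs from its value under $(\mu_x,\sigma)$ by at most $2B\varepsilon+o(1)$. Since $G$ is finite, the profile is a $5B\varepsilon$-equilibrium for all large $t$. Letting $\varepsilon$ shrink and the finite set grow slowly enough gives (R2).

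For part 3, let $J$ be a ladder with constant $c$. A type in $J$ who stays earns $1$ if some higher type of $J$ is present and stays, and $0$ otherwise. If she exits she earns $c/2$. Other types earn $1$ from staying and $0$ from exiting. Staying is a strict equilibrium under $\mu$.

An observed type $x$ of individual $i$ puts probability at most $\alpha\pi^i(x)/N_t(x)$ on unobserved states. Only finitely many types have $\alpha\pi^i(x)>c/4$, and $N_t(x)\to\infty$ on $J$. For large $t$, this probability is therefore at most $c/4$ for all observed $x\in J$.

Suppose that such a type stays with positive probability in a $c/4$-equilibrium. She must expect more than $c/4$ from doing so. Hence a higher type in $J$ stays with positive probability at some observed state, and that type is itself observed. There are finitely many observed types, so no observed type in $J$ stays. Every type in $J$ is eventually observed, and (R2) fails. $\square$

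*Proof for Example 3.1.* Let $t=2^{m+4}$. With probability at least $4^{-16}$, no state above $m$ has been observed. Condition on this event. By Chebyshev's inequality, the counts of the states $1,\dots,m$ all lie between $1/2$ and $3/2$ times their conditional means, except with probability at most $\sum_{k\leqslant m}4\cdot2^k/t\leqslant1/2$.

In that case, state $k+1$ has frequency at least $1/7$ within $x_k$ for every $k<m$, and frequency zero for $k=m$. The weight of the base measure in these beliefs is at most $\alpha\pi^i(x_k)2^{k-m}$, which tends to zero uniformly over $k\leqslant m$. For large $m$, type $x_m$ must thus play the parity of $m$. Since $\frac17-\frac1{10}>\frac1{100}$, all lower types must copy her.

By Fatou's lemma, this event occurs for infinitely many even $m$ with positive probability. By the Hewitt–Savage law, that probability is one. The same holds for odd $m$. $\square$

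## B Proofs of Section 4

To prove Theorem 4.1, we prepare the ladder in three lemmas and compare equilibria in a fourth. Write the constant of the ladder as $2c$, so that $c\leqslant1/2$.

Call $x\in J$ *sure* if some state has $\mu_x(s)>1-c$. That state must carry a higher type of $J$, and we set $U_x=\{s\}$. Otherwise $x$ is *unsure*. We then choose a finite set $U_x\subseteq x$ of states of positive probability, each carrying a higher type of $J$, with $\mu_x(U_x)\geqslant c$. This inequality holds for sure types too.

For each $s\in U_x$, fix a type $y(x,s)\in J$ at $s$ above $x$, and call it a *successor* of $x$. A *path* is an infinite sequence of types, each a successor of the one before. The types on a path are distinct.

**Lemma B.1.** *Every path contains infinitely many unsure types.*

*Proof.* Suppose that $x_k$ is sure for all $k\geqslant k_0$, with $U_{x_k}=\{s_k\}$. Then $s_k\in x_{k+1}$, and $s_{k+1}$ is the most probable state of $x_{k+1}$. Hence $\mu(s_{k+1})\geqslant\mu(s_k)$. Infinitely many types thus have probability at least $\mu(s_{k_0})>0$. But the probabilities of all types sum to $n$. $\square$

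**Lemma B.2.** *There is a function $w:S\to[0,1]$ whose variance under $\mu_x$ is at least $v=c/(4n^2)$ for every unsure $x$.*

*Proof.* For each unsure type, list her states of positive probability in order of decreasing conditional probability $p_1\geqslant p_2\geqslant\cdots$. Join the first to the second, the third to the fourth, and so on. Each state has at most $n$ neighbors in the resulting graph. Color it greedily with the values $0,1/n,\dots,1$ so that neighbors differ, and let $w$ be the coloring.

Under $\mu_x$, any color has probability at most
$$p_1+p_3+\cdots\leqslant\frac{1+p_1}2\leqslant1-\frac c2 .$$
Two independent values of $w$ therefore differ by at least $1/n$ with probability at least $c/2$. The variance is half their expected squared difference. $\square$

Enumerate $J$ as $z_1,z_2,\dots$, without regard to its order.

**Lemma B.3.** *There are disjoint, finite, nonempty sets $T_1,T_2,\dots$ of unsure types such that:*

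1. *every path starting at one of $z_1,\dots,z_m$ meets $T_m$;*
2. *each $x\in T_m$ assigns $\mu_x$-probability at most $v/4$ to the states with a type in $\bigcup_{l>m}T_l$.*

*Proof.* Given $T_1,\dots,T_{m-1}$, take a finite set $F$ of types that contains them and satisfies
$$\sum_{y\notin F}\mu(y)\leqslant2^{-m}\,\frac v4\,\mu(x)\qquad\text{for all }x\in T_1\cup\dots\cup T_{m-1}.$$
By Lemma B.1, each path from $z_1,\dots,z_m$ has a first unsure type outside $F$. Let $T_m$ collect these types. Each type has finitely many successors, so $T_m$ is finite by König's lemma. Summing the displayed bounds gives part 2. $\square$

**The environments.** Let $\eta=\delta/3$ and $\varepsilon=\eta v/8$. Given $\xi$, put $\xi(s)=\xi_m$, where $m$ is the largest index such that a type at $s$ lies in $T_m$. Put $\xi(s)=0$ if there is no such index. Define
$$\mu^\xi(s)\propto\mu(s)\bigl(1+\eta\,\xi(s)\,w(s)\bigr).$$
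The density of $\mu^\xi$ with respect to $\mu$ lies between $\frac{1-\eta}{1+\eta}$ and $\frac{1+\eta}{1-\eta}$, and the same is true after conditioning on a type. Thus $\mu^\xi$ is $\delta$-close to $\mu$, and
$$\mu^\xi_x(U_x)\geqslant c/2\geqslant2\varepsilon\qquad\text{for all }x\in J.\tag{1}$$
Write $\bar w_x=\mathbb E_{\mu_x}w$. For $x\in T_m$, Lemmas B.2 and B.3 give
$$\xi_m\bigl(\mathbb E_{\mu_x^\xi}w-\bar w_x\bigr)=\frac{\eta\,\mathbb E_{\mu_x}[\xi_m\,\xi(s)\,w\,(w-\bar w_x)]}{1+\eta\,\mathbb E_{\mu_x}[\xi(s)\,w]}\geqslant\frac{\eta\,(v-v/2)}2=2\varepsilon.\tag{2}$$
In particular, the environments are distinct.

**The games.** For $x\in T_m$, let $(f_x,g_x)=(w,\bar w_x)$ if $\xi_m=1$, and $(f_x,g_x)=(\bar w_x,w)$ if $\xi_m=-1$. For the remaining $x\in J$, let $(f_x,g_x)=(1,0)$. At state $s$, type $x\in J$ is paid as follows.

| Move | $s\in U_x$ and $y(x,s)$ stays | $s\in U_x$ and $y(x,s)$ does not | $s\notin U_x$ |
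|---|---|---|---|
| stay | $f_x(s)$ | $-1$ | $f_x(s)$ |
| exit | $-1+\varepsilon$ | $f_x(s)+\varepsilon$ | $f_x(s)+\varepsilon$ |
| switch | $g_x(s)+\varepsilon$ | $g_x(s)+\varepsilon$ | $g_x(s)+\varepsilon$ |

Types outside $J$ earn $1$ from staying and $0$ otherwise. This defines $u^\xi$. If everyone stays, exiting loses at least $\varepsilon$ under $\mu^\xi$ by (1). Switching loses at least $\varepsilon$, by (2) on the sets $T_m$ and trivially elsewhere. Staying is therefore a strict equilibrium.

**Lemma B.4.** *Fix complete preferences for all types. Let $\sigma$ and $\sigma'$ be $\varepsilon$-equilibria of $u^\xi$ and $u^{\xi'}$, and let $x\in J$ stay with positive probability in both. Then:*

1. *if $x\in T_m$, then $\xi_m=\xi'_m$;*
2. *some successor of $x$ stays with positive probability in both.*

*Proof.* Mark objects of the second game with primes, and set
$$a=u_x(\text{stay},\sigma)+\varepsilon,\qquad a'=u'_x(\text{stay},\sigma')+\varepsilon .$$
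By completeness and symmetry, we may assume $a'\succsim a$. Then no move in the first game pays at least $a'$ in every state against $\sigma$. Such a move would be weakly preferred to $a$, and $x$ could not stay.

If $x\in T_m$ and $\xi_m\ne\xi'_m$, switching in the first game pays $g_x+\varepsilon=f'_x+\varepsilon\geqslant a'$. This proves part 1, and it follows that $f_x=f'_x$ in all cases.

Suppose that part 2 fails, and consider exiting in the first game. Outside $U_x$ it pays exactly $a'$. At $s\in U_x$ there are two cases. If $y(x,s)$ never stays under $\sigma$, exiting pays $f_x(s)+\varepsilon\geqslant a'(s)$. Otherwise $y(x,s)$ never stays under $\sigma'$, so $a'(s)=-1+\varepsilon$, and exiting pays at least this much. Exiting thus pays at least $a'$ everywhere, a contradiction. $\square$

*Proof of Theorem 4.1.* Parts 1 and 2 were verified above. Fix a complete rule, a history, and $j\geqslant1$. Suppose that $z_j$ stays with positive probability in $\varepsilon$-equilibria of both $u^\xi$ and $u^{\xi'}$.

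Repeated use of Lemma B.4(2) gives a path from $z_j$ whose types all stay with positive probability in both equilibria. This path meets $T_m$ for every $m\geqslant j$, so $\xi_m=\xi'_m$ for those $m$ by Lemma B.4(1). Hence at most $2^{j-1}$ sequences $\xi$ allow $z_j$ to stay after this history. There are countably many histories and countably many $j$, which proves part 3. $\square$

*Proof of Corollary 4.2.* Theorem 3.3 shows that 1 and 2 are equivalent. For $\delta<1$, environments $\delta$-close to $\mu$ have the same ladders as $\mu$, with different constants. So 1 implies 3, with the Dirichlet rule. Theorem 4.1 shows that 3 implies 1. $\square$

*Proof of Proposition 4.3.* The argument retains closed hypotheses until the data refute them, an idea familiar from Dembo and Peres [1994].

Metrize the space of profiles. Enumerate the pairs $(u_j,O_j)$ consisting of a listed game and a closed ball with rational radius and center in a countable dense set. Let $H_j$ be the set of environments under which $u_j$ has an equilibrium in $O_j$. It is closed in total variation, by compactness of $O_j$ and the argument of Lemma A.1.

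At date $t\geqslant1$, let
$$B_t=\Bigl\{\nu\in\Delta(S):\sup_s|\nu(s)-N_t(s)/t|\leqslant t^{-1/3}\Bigr\}.$$
Choose $\nu_t\in B_t$ to maximize $(1_{H_1}(\nu),\dots,1_{H_t}(\nu))$ lexicographically. Each type conditions $\nu_t$ on her cell, and null types hold arbitrary beliefs. By the Dvoretzky–Kiefer–Wolfowitz inequality and the Borel–Cantelli lemma, almost surely $\mu\in B_t$ for all large $t$. Then $\nu_t\to\mu$ pointwise, hence in total variation, and (R1) follows from Lemma A.1.

We claim that, for each $j$, eventually $1_{H_j}(\nu_t)=1_{H_j}(\mu)$. If $\mu\notin H_j$, this holds because $H_j$ is closed. If $\mu\in H_j$, then by induction $\mu$ is eventually a candidate that ties with $\nu_t$ in all earlier coordinates. Maximality forces $\nu_t\in H_j$.

Thus any of the balls that contains an equilibrium of a listed game under $\mu$ eventually contains one under $\nu_t$. Adjust it at the $\nu_t$-null types by Lemma A.2. This leaves the incentives of the other types unchanged, and no type possible under $\mu$ is $\nu_t$-null for large $t$. Shrinking the balls gives (R2). $\square$

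## C Proofs of Section 5

For a possible type $x$, consider the belief
$$q_{t,x}=\frac{N_t(\,\cdot\cap x)+\alpha_t\mu_x}{N_t(x)+\alpha_t}\in\Pi_t(x).$$

**Lemma C.1.** *For i.i.d. data, any $h:x\to[-1,1]$, and any $\varepsilon>0$,*
$$\mathbb P\bigl(\mathbb E_{q_{t,x}}h-\mathbb E_{\mu_x}h\geqslant\varepsilon\bigr)\leqslant\mathbb P(N_t(x)\geqslant1)\,e^{-2\varepsilon^2\alpha_t}.$$

*Proof.* If $N_t(x)=0$, the difference is zero. Given $N_t(x)=k\geqslant1$, the observations in $x$ are i.i.d. with law $\mu_x$. Hoeffding's inequality bounds the conditional probability by $\exp(-\varepsilon^2(k+\alpha_t)^2/(2k))$, and $(k+\alpha_t)^2\geqslant4k\alpha_t$. $\square$

*Proof of Theorem 5.1.* **Sufficiency.** Since $\alpha_t/t\to0$, almost surely $\Pi_t(x)$ converges to $\{\mu_x\}$ at each possible type. Lemma A.1 gives (R1).

For (R2), rescale payoffs to $[0,1]$, and let $M$ bound the number of moves of a player. Fix an equilibrium $\sigma$ under $\mu$. By Lemma A.2, we may suppose that each null type best responds to some belief. That belief lies in $\Pi_t(x)$, because almost surely null types are never observed.

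Apply Lemma C.1 to $h=u_x(m',\sigma)-u_x(m,\sigma)$, for each possible $x$, each $m$ used by $\sigma_x$, and each $m'$. These functions have $\mathbb E_{\mu_x}h\leqslant0$. Since $\sum_x\mathbb P(N_t(x)\geqslant1)\leqslant nt$,
$$\mathbb P(\sigma\text{ is not an }\varepsilon\text{-equilibrium at date }t)\leqslant ntM^2e^{-2\varepsilon^2\alpha_t}.$$
The right side is summable, because $\alpha_t/\log t\to\infty$. Almost surely, then, for every $\varepsilon>0$ the profile $\sigma$ is an $\varepsilon$-equilibrium at all large dates. This holds simultaneously for a countable dense set of equilibria. A diagonal argument gives (R2) for all equilibria.

**Necessity of $\alpha_t/t\to0$.** Suppose that $\alpha_t\geqslant\lambda t$ infinitely often, with $\lambda>0$. Take two equally likely states and no private information. One individual chooses between a unit bet on the first state and a constant strictly between $1/2$ and $(1/2+\lambda)/(1+\lambda)$. Other payoffs are zero. Almost surely, at infinitely many dates some belief in her set strictly favors the bet. Hence (R1) fails.

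**Necessity of $\alpha_t/\log t\to\infty$.** Suppose that $\alpha_t\leqslant C\log t$ on an infinite set of dates, with $C\geqslant1$, and consider only those dates. Put $\gamma=1/(5000C)$ and $L=C/\gamma$.

The states are the edges of the infinite rooted binary tree. Each vertex is a type, whose cell consists of its incident edges. Even and odd depths belong to two different individuals. An edge entering depth $k$ has probability $4^{-k}$. A type at depth $k\geqslant1$ then has probability $\frac32\cdot4^{-k}$ and assigns $1/6$ to each edge leading to a child.

Staying pays $1$ if the state is an edge to a child who stays, and $0$ otherwise. Exiting pays $1/3-\gamma$. Staying is a strict equilibrium.

Let $d$ be the greatest depth at which a type has expected count at least $2L\log t$. That expected count is less than $8L\log t$, and $t^{1/3}\leqslant2^d\leqslant t^{1/2}$ for large $t$. With probability tending to one, the following all hold:

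- every type at depths $1,\dots,d$ is observed at least $L\log t$ times;
- every type at depth $d$ is observed at most $16L\log t$ times;
- for every type at depths $1,\dots,d$, each child edge accounts for at most a quarter of her observations.

Indeed, the Chernoff and Hoeffding inequalities bound each exception by $O(t^{-L/72})$, and there are $O(t^{1/2})$ types involved.

For these types, $\alpha_t/N_t(x)\leqslant\gamma$. Such a type can stay in a $\gamma$-equilibrium only if the edges to children who stay with positive probability have empirical frequency above $1/3-3\gamma$ in her cell. As $1/3-3\gamma>1/4$, she can stay only if both children do. It remains to find one type at depth $d$ whose two child edges together have frequency at most $1/3-3\gamma$.

Condition on the counts of the types at depth $d$, with the first two bounds in force at that depth. Their numbers of child edges observed are independent binomial variables with success probability $1/3$. For a count $k$, let $j=\lfloor(1/3-3\gamma)k\rfloor$. For large $t$ we have $|j/k-1/3|\leqslant4\gamma$, so the relative entropy $D(j/k\,\|\,1/3)$ is at most $72\gamma^2$. Therefore
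$$\mathbb P\bigl(\mathrm{Bin}(k,\tfrac13)=j\bigr)\geqslant\frac{e^{-kD(j/k\,\|\,1/3)}}{k+1}\geqslant\frac{t^{-1152C\gamma}}{16L\log t+1}\geqslant\frac{t^{-1/4}}{16L\log t+1}.$$
There are at least $t^{1/3}$ types at depth $d$, so a suitable one exists with probability tending to one. Her ancestor at depth $1$ then stays in no $\gamma$-equilibrium. Almost surely this happens at infinitely many dates. There are only two types at depth $1$, so (R2) fails. $\square$

*Proof of Proposition 5.2.* 1. Apply Lemma C.1 to every type and every $h$ with values $\pm1$. With probability at least $1-nK2^Ke^{-2\varepsilon^2\alpha}=7/8$, we have $\|q_{t,x}-\mu_x\|_1<\varepsilon$ for all $x$. Every true equilibrium is then an $\varepsilon$-equilibrium.

All beliefs in $\Pi_t(x)$ lie within $r_x=2\alpha/(\alpha+N_t(x))$ of $q_{t,x}$ in this norm. In an $\varepsilon$-equilibrium, the true gain of $x$ from deviating is thus at most $2\varepsilon+r_x$. Since $\alpha\geqslant1$ and $\mathbb E[1/(1+N_t(x))]\leqslant1/(t\mu(x))$,
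$$\mathbb E\sum_x\mu(x)r_x\leqslant\frac{2nK\alpha}t\leqslant\frac\varepsilon8 .$$
By Markov's inequality, the sum is at most $\varepsilon$ with probability at least $7/8$.

2. Let $S=\{1,\dots,K\}$, with alternating types $x_0=\{1\}$, $x_k=\{k,k+1\}$ for $1\leqslant k<K$, and $x_K=\{K\}$. Both environments give probability $2^{-k}$ to each state $k\leqslant K-2$. They divide the rest between the last two states in the ratios $1:3$ and $3:1$.

For $k\leqslant K-2$, pay $x_k$ according to the table in Appendix B, with $\varepsilon=1/10$, $(f,g)=(1,0)$, $U_{x_k}=\{k+1\}$, and successor $x_{k+1}$. For $x_{K-1}$, let $f$ be the indicator of her likelier state and $g$ that of the other. She earns $f$ from staying and $g+1/10$ otherwise. Type $x_K$ earns $1$ from staying and $0$ otherwise. Staying is a strict equilibrium in each case. Rescale payoffs by $u\mapsto(u+1)/3$, which turns the tolerance into $1/30$.

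The comparisons in Lemma B.4 apply unchanged. If $x_0$ could stay in both games after one history, then so could $x_1,\dots,x_{K-1}$, and this is impossible for $x_{K-1}$. The two laws of the history are within $t2^{1-K}<1/2$ in total variation. The two chances that $x_0$ can stay therefore sum to less than $3/2$. $\square$

## D Proof of Section 6

*Proof of Theorem 6.1.* A state is a pair $(l,b)$ of a level $l\geqslant1$ and a bit $b$. The types are those of Example 3.1, defined by the level alone. Suppose that some rule almost surely reproduces each game, for every conditionally exchangeable process.

We construct dates $0=\tau_1<\tau_2<\cdots$ and processes $Q_k$. Levels are i.i.d. with probabilities $2^{-l}$. Let $B_1,B_2,\dots$ be independent fair bits. Under $Q_k$, an observation at a level $l\leqslant k$ made after date $\tau_l$ carries the bit $B_l$. Every other observation carries a fresh fair bit. Define $Q_\infty$ in the same way, with no bound on $l$.

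These processes are conditionally exchangeable. Given the past, the bit of any future observation at level $l$ equals $B_l$ if $B_l$ has been revealed, and it is fair otherwise.

Suppose that $\tau_1,\dots,\tau_k$ have been chosen. In the limit of $Q_k$, type $x_k$ assigns probability $1/6$ to each state $(k+1,b)$. Consider the game in which she chooses between $1/4$ and $1_{(k+1,b)}+1/20$, and all other payoffs are zero. The constant is strictly better in the limit. So (R1) implies that, $Q_k$-almost surely, at all large dates her preference satisfies
$$\tfrac14\succsim1_{(k+1,b)}+\tfrac1{20}\qquad\text{for }b=0,1.\tag{3}$$
Otherwise one of the bets would be played in an $\varepsilon$-equilibrium, for every $\varepsilon>0$, at infinitely many dates. Choose $\tau_{k+1}>\tau_k$ so that (3) holds at that date with $Q_k$-probability at least $1-2^{-k}$.

The processes $Q_\infty$ and $Q_k$ agree through date $\tau_{k+1}$. By the Borel–Cantelli lemma, $Q_\infty$-almost surely (3) holds for $x_k$ at date $\tau_{k+1}$ for all large $k$.

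Now let each $x_k$ either exit, for a payoff of $1/4$, or bet on a bit $b$. The bet pays $1$ if the state is $(k+1,b)$ and $x_{k+1}$ does not exit, and it pays $0$ otherwise. In the limit of $Q_\infty$, it is a strict equilibrium for each $x_k$ to bet on $B_{k+1}$, since this earns at least $1/3$.

Whenever (3) holds, however, $x_k$ exits in every $\frac1{20}$-equilibrium. The bets of $x_{k-1}$ then pay nothing, so she exits too, and so on down to $x_0$. This happens at infinitely many dates, contradicting (R2). $\square$
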